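\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\IGW}{\mathsf{IGW}}
\newcommand{\aIGW}{\underline{\mathsf{IGW}}}
\newcommand{\GW}{\mathsf{GW}}
\newcommand{\W}{\mathsf W}
\newcommand{\sS}{\mathsf S}
\newcommand{\bR}{\mathbf R}
\newcommand{\bI}{\mathbf I}
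\newcommand{\bQ}{\mathbf Q}
\newcommand{\bD}{\mathbf\Delta}
\newcommand{\F}{\mathrm F}
\newcommand{\ii}{\mathrm i}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\id}{id}

\title{Sharp Stability of Sliced Gromov--Wasserstein Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Slicing replaces Gromov--Wasserstein (GW) alignment by an average of univariate problems. We determine how much information this loses for the inner product cost (IGW). Consider distributions on $\R^d$, $d\ge2$, whose $2j$-th moments are at most $(a_1\cdots a_j)^2$, where $1=a_1\le a_2\le\cdots$. Among pairs at normalized sliced distance at most $\varepsilon$, the largest IGW distance is, up to universal constants,
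\[
\frac{\sqrt{\min\{d,\Lambda\}}}{\Lambda},\qquad\text{where}\quad \Lambda=\sum_{j\le\log(1/\varepsilon)}\frac1{a_j}.
\]
Thus sliced IGW separates shapes in a moment class exactly when Carleman's condition holds. On the unit ball it satisfies no H\"older comparison with IGW, even in the plane. On the other hand, it controls IGW uniformly in the dimension, which sliced Wasserstein distances cannot do for the Wasserstein distance. No surrogate with a dimension-free polynomial empirical rate has a better uniform bound. We obtain the same sharp modulus on the unit ball for the standard quadratic GW distance, and show that on centered distributions it is equivalent to sliced IGW uniformly in the dimension.
\end{abstract}

\maketitle

\section{Introduction}

Gromov--Wasserstein (GW) distances compare probability distributions through their internal geometry, so they apply to data that share no coordinate system \cite{memoli}. They are expensive to compute and to estimate. Following the success of sliced Wasserstein distances, Vayer et al.\ \cite{vayer} proposed to average GW over one-dimensional projections, but the sorting formula behind that proposal turned out to be false \cite{beinert}. Gong, Rioux, and Goldfeld \cite{GRG} recently showed that sorting does solve the univariate problem with inner product cost (IGW). They used this to build a rotation-invariant sliced IGW distance with fast empirical rates.

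A surrogate is useful only if its small values certify that the original distance is small. For sliced Wasserstein distances, this is the content of Bonnotte's H\"older inequality \cite{bonnotte}. For sliced GW distances, only qualitative statements appear to be known. The difficulty is that a univariate GW problem cannot tell a distribution from its mirror image. Every slice is therefore matched only up to a sign, and the sign may change with the direction.

\subsection{Contributions}
We find the optimal comparison between IGW and sliced IGW as a function of the accuracy, the dimension, and the tails of the distributions (Theorem~\ref{thm:main}). The upper and lower bounds match up to universal constants. The result has three consequences.

First, sliced IGW vanishes only on isomorphic pairs within a moment class if and only if the class satisfies Carleman's condition (Corollary~\ref{cor:metric}). This settles, for moment classes, the identifiability problem posed in \cite[Section 7]{GRG}.

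Second, the unknown signs are exponentially costly in fixed dimension. Two distributions on the unit disk can be at sliced distance $\varepsilon$ and at IGW distance of order $1/\log(1/\varepsilon)$. Hence Bonnotte's inequality has no analogue for sliced IGW.

Third, the loss stops growing with the dimension. On the unit ball of any $\R^d$, sliced distance $\varepsilon$ forces IGW distance $O(1/\sqrt{\log(1/\varepsilon)})$. This is the best possible uniform bound for any surrogate with a dimension-free polynomial empirical rate (Proposition~\ref{prop:optimal}). The same bound holds for the quadratic GW distance, and it has a dimension-free converse for centered distributions (Theorem~\ref{thm:GW}). Sliced IGW therefore also serves the original purpose of \cite{vayer}: it is a surrogate for quadratic GW whose slices are solved by sorting.

\subsection{Related Literature}
The closest work is \cite{GRG}. It proves that sliced IGW and IGW have the same zeros among distributions with analytic characteristic functions or lattice supports. It also compares their topologies when all subsequential limits have analytic characteristic functions. A related qualitative statement for compact supports appears in \cite{vayer}. Other sliced surrogates for GW are studied in \cite{shahbazi,xuwu}. For Wasserstein distances, sharp H\"older comparisons are now available \cite{bobkov,carlier,nilesweed,zighem}, with exponents that tend to zero as the dimension grows.

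Carleman's condition has long been used to recover a distribution from a restricted set of projections \cite{belisle,cuesta}, and truncated Carleman sums appear in stability bounds for the univariate moment problem \cite{klebanov}. Exponential instability caused by unknown signs is familiar in phase retrieval \cite{cahill}.

Our upper bound uses Mahler's measure \cite{mahler}, the Gaussian rotation argument of Maurey and Pisier \cite{pisier}, Bang's method for quasianalytic functions \cite{bang}, and a spectral truncation in the spirit of \cite{frieze}. Our lower bound starts from an idea of \cite{GRG}, namely odd perturbations whose Fourier transforms live in complementary cones. We combine it with lattice smoothing of the kind used in \cite{micciancio}.

\section{Background and Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\F$ for the Frobenius norm, $\BB_d$ for the closed unit ball of $\R^d$, and $\mathrm O(d)$ for the orthogonal group. For a probability measure $\mu$, set
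\[
M_p(\mu)=\int\|x\|^pd\mu,\qquad \bR_\mu=\int xx\tp d\mu,\qquad \Phi_\mu(\xi)=\int e^{\ii\langle\xi,x\rangle}d\mu.
\]
The class $\cP_2(\R^d)$ consists of the measures with $M_2(\mu)<\infty$, and $\W_2$ is the $2$-Wasserstein distance. Given a coupling $\pi\in\Pi(\mu,\nu)$, the pairs $(X,Y)$ and $(X',Y')$ are independent draws from $\pi$. The vector $G\sim\mathcal N(0,\bI_d)$ is independent of these, and $\|f\|_p=(\EE|f(G)|^p)^{1/p}$ for a function $f$ on $\R^d$. We write $s\wedge t=\min\{s,t\}$. The constants $c,C>0$ and those implicit in $\lesssim$ and $\asymp$ are universal, unless a subscript indicates otherwise.

\subsection{Gromov--Wasserstein Distances and Slicing}
The inner product and quadratic GW distances are defined by
\begin{align*}
\IGW(\mu,\nu)&=\min_{\pi\in\Pi(\mu,\nu)}\dis(\pi),\qquad \dis(\pi)^2=\EE\big(\langle X,X'\rangle-\langle Y,Y'\rangle\big)^2,\\
\GW(\mu,\nu)^2&=\min_{\pi\in\Pi(\mu,\nu)}\EE\big(\|X-X'\|^2-\|Y-Y'\|^2\big)^2.
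\end{align*}
We take both measures on the same $\R^d$, padding with zeros if necessary. The sliced distance we study is
\begin{equation}\label{eq:S}
\sS(\mu,\nu)^2=\min_{\bD\in\mathrm O(d)}\EE\Big[\IGW\big((G\tp\bD)_\sharp\mu,(G\tp)_\sharp\nu\big)^2\Big].
\end{equation}
The distance $\aIGW$ of \cite[Definition 4.1]{GRG} uses a uniform unit vector in place of $G$. By homogeneity, $\sS=\sqrt{d(d+2)}\,\aIGW$. This normalization is needed to compare different dimensions, since $\aIGW\lesssim1/d$ on all of $\cP(\BB_d)$. The minimum in \eqref{eq:S} is attained, and both $\IGW$ and $\sS$ are pseudometrics on $\cP_2(\R^d)$ that are invariant under orthogonal transformations of either argument \cite[Sections 2.1 and 4]{GRG}.

\subsection{Comparison with Transport Costs}
Up to a rotation, IGW is equivalent to a transport cost weighted by second moments. For $\pi\in\Pi(\mu,\nu)$, let
\[
\cost(\pi)=\EE\big[(X-Y)\tp(\bR_\mu+\bR_\nu)(X-Y)\big]=\EE\langle X-Y,X'\rangle^2+\EE\langle X-Y,Y'\rangle^2.
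\]
The next lemma is a variant of \cite[Lemma 3.2]{zhang} and \cite[Proposition 2.2]{GRG}. It is proved in Appendix~\ref{app:cost}.

\begin{lemma}[Weighted transport]\label{lem:cost}
Let $\mu,\nu\in\cP_2(\R^d)$ and $\pi\in\Pi(\mu,\nu)$. Then $\dis(\pi)^2\le2\cost(\pi)$. After applying a suitable orthogonal map to $X$, we also have $\cost(\pi)\le2\dis(\pi)^2$. Moreover:
\begin{enumerate}
\item $\max\{\IGW(\mu,\nu),\sS(\mu,\nu)\}^2\le6\big(M_2(\mu)+M_2(\nu)\big)\W_2(\mu,\nu)^2$;
\item if $\bR_\nu\succeq\lambda\bI_d$, then $\lambda\min_{\bD\in\mathrm O(d)}\W_2(\bD_\sharp\mu,\nu)^2\le2\,\IGW(\mu,\nu)^2$;
\item if $d=1$, then $\min_\pm\W_2((\pm\id)_\sharp\mu,\nu)^4\le2\,\IGW(\mu,\nu)^2$.
\end{enumerate}
\end{lemma}

\section{Sharp Comparison Between IGW and Sliced IGW}

We describe tails through the growth of moments.

\begin{definition}[Moment classes]
A \emph{tail profile} is a real sequence $a=(a_j)_{j\ge1}$ with $1=a_1\le a_2\le\cdots$. Set $A_j=a_1\cdots a_j$ and $\Lambda_n=\sum_{j=1}^n1/a_j$, with $A_0=1$ and $\Lambda_0=0$. The associated class and stability modulus are
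\begin{align*}
\cP^a(\R^d)&=\big\{\mu: M_{2j}(\mu)\le A_j^2\text{ for all }j\ge1\big\},\\
\omega_{a,d}(\varepsilon)&=\sup\big\{\IGW(\mu,\nu):\mu,\nu\in\cP^a(\R^d),\ \sS(\mu,\nu)\le\varepsilon\big\}.
\end{align*}
\end{definition}

Every $\mu$ with finite moments and $M_2(\mu)=1$ lies in such a class: take $A_j=M_{2j}(\mu)^{1/2}$, so that $a_j$ is nondecreasing by the Cauchy--Schwarz inequality. For this profile, Carleman's inequality and the bound $A_j^{1/j}\le a_j$ show that $\sum_j1/a_j=\infty$ is equivalent to Carleman's condition $\sum_jM_{2j}(\mu)^{-1/(2j)}=\infty$.

\begin{theorem}[Sharp stability]\label{thm:main}
There are universal constants $c,C>0$ such that, for every tail profile $a$ and all integers $d\ge2$ and $n\ge1$,
\[
c\,\frac{\sqrt{d\wedge\Lambda_n}}{\Lambda_n}\ \le\ \omega_{a,d}(e^{-n})\ \le\ C\,\frac{\sqrt{d\wedge\Lambda_n}}{\Lambda_n}.
\]
\end{theorem}

Since $\omega_{a,d}$ is monotone and $\Lambda_{n+1}\le2\Lambda_n$, this determines the modulus at every $0<\varepsilon\le1/e$.

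The upper bound is proved in Section~\ref{sec:upper}. Its main step shows that, although the slices may use different signs, one global sign matches all moments of order up to $cn$. No constant in this step depends on $d$. The moments then determine the characteristic function up to frequency $c\Lambda_n$, which is enough to couple the leading principal components. The lower bound is proved in Section~\ref{sec:lower}. There we construct two distributions whose projections are all exactly isometric, but which differ in the relative position of two lattices.

\begin{example}[Standard tail classes]
With $n=\log(1/\varepsilon)\ge2$, Theorem~\ref{thm:main} gives the following orders for $\omega_{a,d}(\varepsilon)$. In the first row, $\cP^a(\R^d)=\cP(\BB_d)$.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Tail of $\|X\|$ & $a_j$ & $\Lambda_n$ & $d\le\Lambda_n$ & $d\ge\Lambda_n$\\
\midrule
bounded & $1$ & $n$ & $\sqrt d/n$ & $n^{-1/2}$\\
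sub-Gaussian & $\sqrt j$ & $\sqrt n$ & $\sqrt{d/n}$ & $n^{-1/4}$\\
sub-exponential & $j$ & $\log n$ & $\sqrt d/\log n$ & $(\log n)^{-1/2}$\\
$\exp(-c\sqrt t)$ & $j^2$ & $1$ & -- & $1$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\begin{remark}[The role of the signs]
Suppose that $\W_2$ replaces $\IGW$ in each slice of \eqref{eq:S}, so that slices can no longer be reflected separately. Bonnotte's inequality \cite{bonnotte} and Lemma~\ref{lem:cost}(1) then give a H\"older modulus on $\cP(\BB_d)$ for each fixed $d$. The logarithmic modulus in fixed dimension is therefore caused by the signs alone.
\end{remark}

\section{Consequences for Sliced Alignment}

\subsection{Metric and Topological Structure}
Letting $n\to\infty$ in Theorem~\ref{thm:main} gives the exact threshold for identifiability; see Section~\ref{sec:cor} for the proof.

\begin{corollary}[Identifiability and topology]\label{cor:metric}
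Fix $d\ge2$ and a tail profile $a$.
\begin{enumerate}
\item The implication $\sS(\mu,\nu)=0\Rightarrow\IGW(\mu,\nu)=0$ holds on $\cP^a(\R^d)$ if and only if $\sum_j1/a_j=\infty$.
\item If $\sum_j1/a_j=\infty$ and $\mu\in\cP^a(\R^d)$, then $\sS(\mu_n,\mu)\to0$ implies $\IGW(\mu_n,\mu)\to0$ for every sequence $(\mu_n)\subset\cP_2(\R^d)$.
\end{enumerate}
\end{corollary}

An analytic characteristic function forces sub-exponential tails. Item (2) therefore strengthens the corresponding implication in \cite[Proposition 4.5]{GRG}, and it removes the hypothesis on subsequential limits made there.

\begin{remark}[Non-identifiable pairs]
The existence of a pair with $\sS=0<\IGW$ is asserted in \cite[Proposition 4.4]{GRG}. The two measures constructed there are exchanged by the reflection $x_2\mapsto-x_2$, so their IGW distance is in fact zero. Item (1) shows that the assertion itself is correct.
\end{remark}

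\subsection{The Quadratic Gromov--Wasserstein Distance}
The slices also retain information about the norm $\|X\|$. This lets us pass from inner products to squared distances.

\begin{theorem}[Quadratic GW]\label{thm:GW}
For all integers $d\ge2$ and $n\ge1$,
\[
\sup\big\{\GW(\mu,\nu):\mu,\nu\in\cP(\BB_d),\ \sS(\mu,\nu)\le e^{-n}\big\}\asymp\frac{\sqrt{d\wedge n}}{n}.
\]
Conversely, if $\mu,\nu\in\cP(\BB_d)$ are centered, then $\sS(\mu,\nu)\lesssim\GW(\mu,\nu)^{1/14}$.
\end{theorem}

The proof is in Section~\ref{sec:GW}. For centered measures on the unit ball with $\sS\le1/e$, we obtain
\[
c\,\sS(\mu,\nu)^{14}\le\GW(\mu,\nu)\le\frac{C}{\sqrt{\log(1/\sS(\mu,\nu))}}\qquad\text{in every dimension.}
\]
In particular, these bounds apply to centered kernel embeddings of graphs and other finite non-Euclidean datasets, where $d$ may be as large as the number of points.

\subsection{Optimality in High Dimension}
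The next result, proved in Section~\ref{sec:optimal}, shows that a different surrogate cannot improve the uniform modulus $n^{-1/2}$ while keeping a fast empirical rate. Here $\hat\mu_N$ is the empirical measure of $N$ independent samples from $\mu$.

\begin{proposition}[Optimality among surrogates]\label{prop:optimal}
Call a nonnegative measurable function $\mathsf D$ of two measures \emph{scalable} if there are $K,\gamma>0$ such that $\EE[\mathsf D(\hat\mu_N,\mu)]\le KN^{-\gamma}$ for all $N$, $d$, and $\mu\in\cP(\BB_d)$.
\begin{enumerate}
\item The distance $\sS$ is scalable.
\item If $\mathsf D$ is scalable, then for each $n\ge1$ there are $d$ and $\mu,\nu\in\cP(\BB_d)$ with $\mathsf D(\nu,\mu)\le e^{-n}$ and $\IGW(\nu,\mu)\gtrsim_{K,\gamma}n^{-1/2}$.
\end{enumerate}
\end{proposition}

The pairs constructed for item (2) satisfy $\W_2(\nu,\mu)^2\ge1/8$. Hence no scalable surrogate controls the Wasserstein distance uniformly in the dimension.

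\section{Proofs of Main Results}

\subsection{Proof of Theorem \ref{thm:main}: Upper Bound}\label{sec:upper}
We use three auxiliary lemmas, proved in Appendices~\ref{app:product}--\ref{app:smoothing}.

\begin{lemma}[Products of polynomials]\label{lem:product}
If $P,Q$ are polynomials on $\R^d$ of degrees at most $i,j$, then $\|P\|_1\|Q\|_1\le4^{i+j}\|PQ\|_1$.
\end{lemma}

\begin{lemma}[Propagation of smallness]\label{lem:bang}
Let $f\in C^\ell(\R;\mathbb C)$ satisfy $\sup|f^{(j)}|\le2A_j$ and $|f^{(j)}(0)|\le e^{-\ell}A_j$ for $0\le j\le\ell$. Then, for every integer $0\le r\le\ell$,
\[
|f(t)|\le2e^{-r}\qquad\text{whenever }|t|\le(\Lambda_\ell-\Lambda_r)/e.
\]
\end{lemma}

\begin{lemma}[Smoothing]\label{lem:smoothing}
There is a universal $C_0\ge1$ with the following property. Let $m,R\ge1$ and $k\le2m$. Let $U,V$ be random vectors in $\R^k$ whose characteristic functions differ by at most $e^{-C_0mR}$ on $m\BB_k$. Then $U$ and $V$ can be realized on one probability space, together with an event $E$, so that
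\[
\PP(E)\le\PP(\|U\|>R)+\frac{Ck}{m^2R^2},\qquad \max_{i\le k}\EE\big[(U_i-V_i)^2\mathbf 1_{E^c}\big]\le\frac{Ck}{m^2}.
\]
\end{lemma}

We first remove the sign ambiguity.

\begin{proposition}[One sign for all low moments]\label{prop:moments}
There is a universal $c_1\in(0,1)$ with the following property. Let $\mu,\nu\in\cP^a(\R^d)$ satisfy $\sS(\mu,\nu)\le e^{-n}$, and let $\ell=\lfloor c_1n\rfloor$. Then there is $\bD\in\mathrm O(d)$ such that
\[
\Big|\int\langle\theta,x\rangle^i\|x\|^{2l}\,d(\bD_\sharp\mu-\nu)\Big|\le e^{-\ell}A_{i+2l}
\]
for all unit vectors $\theta$ and all integers $i,l\ge0$ with $i+2l\le\ell$.
\end{proposition}

\begin{proof}
The case $i=l=0$ is trivial, so assume $\ell\ge1$. Put $\varepsilon=e^{-n}$ and transform $\mu$ so that the identity is optimal in \eqref{eq:S}. Define
\[
p_j(g)=\int\langle g,x\rangle^jd\mu,\qquad q_j(g)=\int\langle g,x\rangle^jd\nu,\qquad w(g)=\min_\pm\W_2\big((\pm g\tp)_\sharp\mu,(g\tp)_\sharp\nu\big).
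\]
Lemma~\ref{lem:cost}(3) gives $\|w\|_4\le2^{1/4}\varepsilon^{1/2}$. Fix $g$ and let $s\in\{\pm1\}$ attain $w(g)$. We integrate the inequality $|x^j-y^j|\le j|x-y|(|x|^{j-1}+|y|^{j-1})$ against an optimal coupling and apply Cauchy--Schwarz. This gives, for every $j\ge1$,
\begin{equation}\label{eq:slice}
|s^jp_j(g)-q_j(g)|\le b_j(g)\coloneqq j\,w(g)\big(p_{2j-2}(g)^{1/2}+q_{2j-2}(g)^{1/2}\big).
\end{equation}
Let $B_j=j^{j/2}A_j$. Since $\langle G,x\rangle\sim\mathcal N(0,\|x\|^2)$, we have $\EE p_{2j-2}(G)\le(2j)^jA_j^2$. By Minkowski's inequality, $\|p_j\|_4\le(4j)^{j/2}A_j$. The same bounds hold for $q$, so H\"older's inequality yields
\begin{equation}\label{eq:norms}
\|b_j\|_{4/3}\le C^j\varepsilon^{1/2}B_j,\qquad \|p_j\|_4+\|q_j\|_4\le C^jB_j.
\end{equation}

Let $i$ and $j$ be odd. Whichever sign occurs in \eqref{eq:slice}, we have the pointwise bound
\[
|(p_i-q_i)(p_j+q_j)|\le b_i|p_j+q_j|+b_j|p_i-q_i|.
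\]
By \eqref{eq:norms}, the right-hand side has expectation at most $C^{i+j}\varepsilon^{1/2}B_iB_j$. Lemma~\ref{lem:product} therefore gives
\[
\Big(\max_{i\le\ell\text{ odd}}\frac{\|p_i-q_i\|_1}{B_i}\Big)\Big(\max_{j\le\ell\text{ odd}}\frac{\|p_j+q_j\|_1}{B_j}\Big)\le C^\ell\varepsilon^{1/2}.
\]
Replacing $\mu$ by $(-\id)_\sharp\mu$ exchanges the two factors and leaves $p_j$ unchanged for even $j$. We may thus assume that the first factor is the smaller one. For even $j$, the sign in \eqref{eq:slice} plays no role. Hence $\|p_j-q_j\|_1\le C^\ell\varepsilon^{1/4}B_j$ for all $1\le j\le\ell$. Using $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, we obtain
\begin{equation}\label{eq:L2}
\|p_j-q_j\|_2\le C^\ell\varepsilon^{1/12}B_j,\qquad1\le j\le\ell.
\end{equation}

Finally, let $j=i+2l\in[1,\ell]$. Let $H_i$ be the monic Hermite polynomial of degree $i$, whose Gaussian $L^2$ norm is $\sqrt{i!}$. Integrating by parts $i$ times in the direction $\theta$ gives
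\[
\EE\big[(p_j-q_j)(G)H_i(\langle\theta,G\rangle)\big]=\EE\big[\partial_\theta^i(p_j-q_j)(G)\big]=\frac{j!}{2^ll!}\int\langle\theta,x\rangle^i\|x\|^{2l}d(\mu-\nu).
\]
We have $2^ll!\sqrt{i!}/j!\le2^l/\sqrt{j!}\le(2e/j)^{j/2}$. By Cauchy--Schwarz and \eqref{eq:L2}, the last integral has modulus at most $C^\ell e^{-n/12}A_j$. This is at most $e^{-\ell}A_j$ if $c_1$ is small enough.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $\mu,\nu\in\cP^a(\R^d)$ satisfy $\sS(\mu,\nu)\le e^{-n}$. Since $\IGW(\mu,\nu)\le\sqrt2$ and $\Lambda_n\ge1$, we may assume that $\Lambda_n$ exceeds a large universal constant. Apply Proposition~\ref{prop:moments} and replace $\mu$ by $\bD_\sharp\mu$. The terms $1/a_j$ are nonincreasing and $n\ge\Lambda_n$, so $\Lambda_\ell\ge(\ell/n)\Lambda_n\gtrsim\Lambda_n$. Set
\[
m=\Big\lfloor\frac{\Lambda_\ell}{3+e+eC_0}\Big\rfloor,\qquad R=e\,a_{m+1},\qquad r=\lceil C_0mR\rceil+1.
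\]
Then $m\ge1$ and $m\asymp\Lambda_n$. Moreover,
\[
\Lambda_r\le m+r/a_{m+1}\le(3+eC_0)m\le\Lambda_\ell-em,
\]
and in particular $r<\ell$. For a unit vector $\theta$, the function $f(t)=\Phi_\mu(t\theta)-\Phi_\nu(t\theta)$ satisfies the hypotheses of Lemma~\ref{lem:bang}. It follows that
\begin{equation}\label{eq:fourier}
|\Phi_\mu-\Phi_\nu|\le2e^{-r}\le e^{-C_0mR}\qquad\text{on }m\BB_d.
\end{equation}
Since $a_1=1$, we have $A_{m+1}\le a_{m+1}^m$. Therefore
\begin{equation}\label{eq:tail}
\int_{\|x\|>R}\|x\|^2d\mu\le A_{m+1}^2R^{-2m}\le e^{-2m}\le m^{-2},
\end{equation}
and the same holds for $\nu$.

Choose orthonormal coordinates in which $\bR_\mu+\bR_\nu$ is diagonal, with entries $\lambda_1\ge\dots\ge\lambda_d$. These sum to at most $2$. Let $k=d\wedge m$. By \eqref{eq:fourier}, Lemma~\ref{lem:smoothing} applies to the first $k$ coordinates of $X\sim\mu$ and $Y\sim\nu$. Extend the resulting coupling to some $\pi\in\Pi(\mu,\nu)$ using the conditional laws of the remaining coordinates. By \eqref{eq:tail}, $\PP(E)\lesssim k/(mR)^2$. We split the cost as
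\begin{equation}\label{eq:split}
\cost(\pi)\le\sum_{i\le k}\lambda_i\EE\big[(X_i-Y_i)^2\mathbf 1_{E^c}\big]+4\,\EE\big[(\|X\|^2+\|Y\|^2)\mathbf 1_E\big]+2\sum_{i>k}\lambda_i^2.
\end{equation}
The first term is $O(k/m^2)$ by Lemma~\ref{lem:smoothing}. By \eqref{eq:tail}, the second is at most $8R^2\PP(E)+8m^{-2}\lesssim k/m^2$. The third vanishes unless $k=m$, and then it is at most $4\lambda_k\le8/k=8k/m^2$. Lemma~\ref{lem:cost} now gives
\[
\IGW(\mu,\nu)\lesssim\frac{\sqrt{d\wedge m}}m\asymp\frac{\sqrt{d\wedge\Lambda_n}}{\Lambda_n}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Lower Bound}\label{sec:lower}
We first construct a pair at sliced distance exactly zero that obeys finitely many moment bounds. We then truncate it.

\begin{proposition}[Isometric projections]\label{prop:pair}
Let $L\ge1$, $m=\lceil\Lambda_L\rceil$, and $1\le k\le m$. There are centered probability measures $\mu_0,\nu_0$ on $\R^{2k}$ such that:
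\begin{enumerate}
\item $M_{2j}(\mu_0),M_{2j}(\nu_0)\le(200^jA_j)^2$ for $1\le j\le L$;
\item for every $g\in\R^{2k}$, the measure $(g\tp)_\sharp\mu_0$ equals $(g\tp)_\sharp\nu_0$ or $(-g\tp)_\sharp\nu_0$;
\item $\IGW(\mu_0,\nu_0)\gtrsim\sqrt k/m$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1: A band-limited density.} Write $\sinc t=(\sin t)/t$, and let $v_k\le(2\pi e/k)^{k/2}$ be the volume of $\BB_k$. On $\R^k$, define
\[
\psi(x)=\sinc^{2m}(\|x\|)\prod_{i=1}^L\sinc^2(\|x\|/a_i).
\]
Since $|\sinc t|\le1\wedge|t|^{-1}$,
\begin{equation}\label{eq:decay}
\|x\|^{2j}\psi(x)\le A_j^2\|x\|^{-2m},\qquad0\le j\le L.
\end{equation}
As $2m>k$, the integral $Z=\int\psi$ is finite. Let $\beta$ be the measure with density $\psi/Z$. The bound $\sinc^2t\ge e^{-t^2/2}$ on $[0,1]$ gives $\psi\ge e^{-m}$ on $\BB_k$, so $Z\ge v_ke^{-m}$. Also,
\[
\int_{\|x\|>e}\|x\|^{-2m}dx=\frac{kv_ke^{k-2m}}{2m-k}\le v_ke^{-m}\le Z.
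\]
Splitting at radius $e$ and using \eqref{eq:decay}, we find
\begin{equation}\label{eq:betamoments}
M_{2j}(\beta)\le e^{2j}+A_j^2\le9^jA_j^2,\qquad1\le j\le L.
\end{equation}
For $b>0$, the function $\sinc(b\|x\|)$ extends to an entire function on $\mathbb C^k$ bounded by $e^{b\|\operatorname{Im}z\|}$, because $|\operatorname{Im}(\sum_iz_i^2)^{1/2}|\le\|\operatorname{Im}z\|$. Hence $\psi$ has an entire extension bounded by $e^{4m\|\operatorname{Im}z\|}$. The Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{hormander} and continuity of $\Phi_\beta$ give
\begin{equation}\label{eq:band}
\Phi_\beta(\xi)=0\qquad\text{for }\|\xi\|\ge4m.
\end{equation}

\textbf{Step 2: Two lattice measures.} By the Minkowski--Hlawka theorem \cite{cassels}, $\R^k$ contains a lattice $\Gamma$ of covolume one whose nonzero vectors have length at least $c_2\sqrt k$, with $c_2>0$ universal. Put $s=12m/(c_2\sqrt k)$ and
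\[
\cL=\{x\in\R^k:\langle x,\eta\rangle\in2\pi\mathbb Z\text{ for all }\eta\in s\Gamma\}.
\]
This lattice has covolume $(2\pi/s)^k$. By comparing volumes, its covering radius is at least $(2\pi/s)v_k^{-1/k}\gtrsim k/m$. We can therefore fix $v\in\R^k$ with
\[
\tau\coloneqq\dist(2v,\cL)\gtrsim k/m.
\]
Define
\[
\alpha_\pm=\frac{(2\pi/s)^k}{Z}\sum_{x\in\cL\pm v}\psi(x)\delta_x,
\]
so that $\alpha_-=(-\id)_\sharp\alpha_+$. The Poisson summation formula applies by \eqref{eq:decay} and \eqref{eq:band}, and it gives $\Phi_{\alpha_\pm}(\xi)=\sum_{\eta\in s\Gamma}e^{\pm\ii\langle\eta,v\rangle}\Phi_\beta(\xi-\eta)$. Every nonzero $\eta\in s\Gamma$ has length at least $12m$, so
\begin{equation}\label{eq:agree}
\Phi_{\alpha_+}(\xi)=\Phi_{\alpha_-}(\xi)=\Phi_\beta(\xi)\qquad\text{for }\|\xi\|\le8m.
\end{equation}
Thus $\alpha_\pm$ are probability measures. Their polynomial moments up to order $2L$ are finite by \eqref{eq:decay}, and they equal those of $\beta$ by \eqref{eq:agree}.

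\textbf{Step 3: The pair.} In $\R^k\times\R^k$, let $V_1=\{(z,0):z\in\R^k\}$ and $V_2=\{(z,z):z\in\R^k\}$. Let $\sigma_i$ be the uniform measure on the sphere of radius $100i$ in $V_i$. Set
\[
\mu_0=\tfrac14\big(\alpha_+\otimes\beta+\beta\otimes\alpha_++\sigma_1+\sigma_2\big),\qquad
\nu_0=\tfrac14\big(\alpha_+\otimes\beta+\beta\otimes\alpha_-+\sigma_1+\sigma_2\big).
\]
Both measures are centered, and (1) follows from \eqref{eq:betamoments}. For $\xi=(\xi_1,\xi_2)$,
\begin{align*}
\Phi_{\mu_0}(\xi)-\Phi_{\nu_0}(\xi)&=\tfrac14\Phi_\beta(\xi_1)\,(\Phi_{\alpha_+}-\Phi_{\alpha_-})(\xi_2),\\
\Phi_{\mu_0}(\xi)-\Phi_{\nu_0}(-\xi)&=\tfrac14(\Phi_{\alpha_+}-\Phi_{\alpha_-})(\xi_1)\,\Phi_\beta(\xi_2).
\end{align*}
By \eqref{eq:band} and \eqref{eq:agree}, the first expression vanishes when $\|\xi_2\|\le\|\xi_1\|$, and the second vanishes when $\|\xi_1\|\le\|\xi_2\|$. Every line through the origin lies in one of these two cones. This proves (2).

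Let $\mathbf P_i$ be the orthogonal projection onto $V_i$. Then
\[
\bR_{\mu_0}=\bR_{\nu_0}=\frac{M_2(\beta)}{2k}\bI_{2k}+\frac{2500}k(\mathbf P_1+4\mathbf P_2).
\]
Since $\mathbf P_1+\mathbf P_2\succeq(1-2^{-1/2})\bI_{2k}$, it follows that
\begin{equation}\label{eq:cov}
k^{-1}\bI_{2k}\preceq\bR_{\mu_0}=\bR_{\nu_0}\preceq Ck^{-1}\bI_{2k}.
\end{equation}
By Lemma~\ref{lem:cost}(2), item (3) will follow once we show that $W\coloneqq\W_2(\bD_\sharp\mu_0,\nu_0)\gtrsim k/m$ for every $\bD\in\mathrm O(2k)$. As $k\le m$, we may assume $W\le2$.

\textbf{Step 4: A good alignment acts almost equally on both factors.} Couple $X\sim\mu_0$ and $Y\sim\nu_0$ so that $\EE\|\bD X-Y\|^2=W^2$, and label each by the mixture component it is drawn from. Condition on the event that $X$ is drawn from $\sigma_i$, which has probability $1/4$. By Markov's inequality, the event $\|\bD X-Y\|>20W$ has conditional probability at most $0.01$. The product components have second moment at most $18$. Hence the event that $Y$ is drawn from one of them and $\|Y\|\ge50$ has conditional probability at most $0.02$. Outside these two events, $\|Y\|$ is within $40$ of $100i$, so $Y$ is drawn from $\sigma_i$. Thus $\dist(\bD X,V_i)\le20W$ with conditional probability at least $0.97$.

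Let $\mathbf B_i=(\bI_{2k}-\mathbf P_i)\bD\mathbf P_i$, and let $\Theta$ be uniform on the unit sphere of $V_i$. We have shown that $\PP(\|\mathbf B_i\Theta\|\le W/5)\ge0.97$. On the other hand, $\EE\|\mathbf B_i\Theta\|^2=\|\mathbf B_i\|_\F^2/k$ and $\EE\|\mathbf B_i\Theta\|^4\le3\|\mathbf B_i\|_\F^4/k^2$. By the Paley--Zygmund inequality, $\|\mathbf B_i\Theta\|^2\ge\|\mathbf B_i\|_\F^2/(2k)$ with probability at least $1/12$. Since $1/12>0.03$, we conclude that $\|\mathbf B_i\|_\F\le\sqrt k\,W$.

Write $\bD$ in $k\times k$ blocks $\bD_{ij}$. Using orthogonality,
\[
\|\mathbf B_1\|_\F=\|\bD_{21}\|_\F=\|\bD_{12}\|_\F,\qquad2\|\mathbf B_2\|_\F=\|\bD_{11}+\bD_{12}-\bD_{21}-\bD_{22}\|_\F.
\]
Let $\bQ\in\mathrm O(k)$ be a polar factor of $\bD_{11}$, and let $s_1,\dots,s_k\in[0,1]$ be the singular values of $\bD_{11}$. Then
\[
\|\bD_{11}-\bQ\|_\F^2=\sum_i(1-s_i)^2\le\sum_i(1-s_i^2)=\|\bD_{21}\|_\F^2.
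\]
Therefore $\tilde\bQ=\operatorname{diag}(\bQ,\bQ)$ satisfies $\|\bD-\tilde\bQ\|_\F\lesssim\sqrt k\,W$. The upper bound in \eqref{eq:cov} gives $\EE\|(\bD-\tilde\bQ)X\|^2\lesssim W^2$, and hence
\begin{equation}\label{eq:diag}
\W_2(\tilde\bQ_\sharp\mu_0,\nu_0)\lesssim W.
\end{equation}

\textbf{Step 5: A separating function.} Let $h=\dist(\cdot,\cL+v)$ and $\varphi(x,y)=h(y)-h(x)$. The function $\varphi$ is $\sqrt2$-Lipschitz. The measures $\sigma_i$ are invariant under $\tilde\bQ$, so they cancel in $\nu_0-\tilde\bQ_\sharp\mu_0$. The remaining part of $\tilde\bQ_\sharp\mu_0$ is symmetric under $x\leftrightarrow y$, so $\varphi$ integrates to zero against it. Finally, $h=0$ on $\cL+v$ and $h=\tau$ on $\cL-v$. Consequently,
\[
\frac\tau4=\frac14\int h\,d(\alpha_--\alpha_+)=\int\varphi\,d(\nu_0-\tilde\bQ_\sharp\mu_0)\le\sqrt2\,\W_2(\tilde\bQ_\sharp\mu_0,\nu_0).
\]
Together with \eqref{eq:diag}, this gives $W\gtrsim\tau\gtrsim k/m$.
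\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $L=n+L_0$, where $L_0\ge3$ is a universal integer chosen below. Apply Proposition~\ref{prop:pair} with $k=\lfloor d/2\rfloor\wedge m$. Dilate both measures by $1/(200e)$ and embed them in $\R^d$. The resulting measures $\mu_1,\nu_1$ have $2j$-th moments at most $e^{-2j}A_j^2$ for $j\le L$, and
\[
\sS(\mu_1,\nu_1)=0,\qquad\IGW(\mu_1,\nu_1)\ge c_3\sqrt k/m
\]
for a universal $c_3>0$.

Obtain $\mu,\nu$ from $\mu_1,\nu_1$ by moving all mass outside $a_L\BB_d$ to the origin. This does not increase moments. For $j>L$, we have $M_{2j}(\mu)\le a_L^{2(j-L)}A_L^2\le A_j^2$, so $\mu\in\cP^a(\R^d)$. Moreover,
\[
\W_2(\mu,\mu_1)^2\le M_{2L}(\mu_1)\,a_L^{-(2L-2)}\le e^{-2L}.
\]
The same statements hold for $\nu$. Lemma~\ref{lem:cost}(1) and the triangle inequality give
\begin{equation}\label{eq:truncated}
\sS(\mu,\nu)\le8e^{-L}\le e^{-n},\qquad\IGW(\mu,\nu)\ge c_3\sqrt k/m-8e^{-L}.
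\end{equation}
Choose $L_0$ so that $8e^{-L}\le c_3/(2L)$ for all $L\ge L_0$. Since $m\le L$, we get $\IGW(\mu,\nu)\ge c_3\sqrt k/(2m)$. The claim follows because $\Lambda_n\le m\le\Lambda_n+L_0+1\lesssim\Lambda_n$ and $k\ge(d\wedge\Lambda_n)/3$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:metric}}\label{sec:cor}
If $\sum_j1/a_j=\infty$, then $\omega_{a,d}(0)=0$ by Theorem~\ref{thm:main}. If the sum is finite, the theorem provides pairs in $\cP^a(\R^d)$ along which $\sS\to0$ while $\IGW$ stays bounded below. The class $\cP^a(\R^d)$ is weakly closed and has bounded fourth moments, so it is $\W_2$-compact. Both distances are $\W_2$-continuous by Lemma~\ref{lem:cost}(1). A subsequential limit of these pairs therefore satisfies $\sS=0<\IGW$. This proves (1).

For (2), let $X_n\sim\mu_n$ and $X\sim\mu$, and let $\bD_n$ be optimal for $\sS(\mu_n,\mu)$. The variables $|G\tp\bD_nX_n|$ and $|G\tp X|$ have the laws of $|G_1|\|X_n\|$ and $|G_1|\|X\|$. Conditioning on $G$ and using Lemma~\ref{lem:cost}(3), we see that the squared $\W_2$ distance between these laws is at most $\sqrt2\,\sS(\mu_n,\mu)$, which tends to zero. Hence $G_1^2\|X_n\|^2$ is uniformly integrable. Restricting to the independent event $|G_1|\ge1$ shows that $\|X_n\|^2$ is uniformly integrable too, so $(\mu_n)$ is $\W_2$-precompact.

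Let $\nu$ be a subsequential limit and $Y\sim\nu$. Then $\sS(\nu,\mu)=0$, and $|G_1|\|Y\|$ has the same law as $|G_1|\|X\|$. It follows that $M_{2j}(\nu)=M_{2j}(\mu)$ for all $j$, so $\nu\in\cP^a(\R^d)$. By (1), $\IGW(\nu,\mu)=0$. This holds for every subsequential limit, so $\IGW(\mu_n,\mu)\to0$.\qed

\subsection{Proof of Theorem \ref{thm:GW}}\label{sec:GW}
We need one more lemma, proved in Appendix~\ref{app:energy}. It involves the energy distance \cite{szekely},
\[
\cE(\mu,\nu)=2\,\EE\|X-Y'\|-\EE\|X-X'\|-\EE\|Y-Y'\|,
\]
which does not depend on the coupling.

\begin{lemma}[Energy bound]\label{lem:energy}
For $\mu,\nu\in\cP(\BB_d)$, we have $\sS(\mu,\nu)\lesssim\cE(\mu,\nu)^{1/7}$.
\end{lemma}

For a coupling $\pi$, put $D=\|X\|^2-\|Y\|^2$ and $D'=\|X'\|^2-\|Y'\|^2$. Then
\begin{equation}\label{eq:expand}
\|X-X'\|^2-\|Y-Y'\|^2=D+D'-2\big(\langle X,X'\rangle-\langle Y,Y'\rangle\big).
\end{equation}
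If both marginals are centered, the last term is orthogonal in $L^2$ to $D+D'$. In that case,
\begin{equation}\label{eq:centered}
\EE\big(\|X-X'\|^2-\|Y-Y'\|^2\big)^2\ge2\,\EE D^2+4\dis(\pi)^2.
\end{equation}

\textbf{Upper bound.} Since $\GW\le4$ on $\cP(\BB_d)$, we may assume that $n$ is large. Apply Proposition~\ref{prop:moments} with $a\equiv1$ and replace $\mu$ by $\bD_\sharp\mu$. Let $m=\lfloor c_4\ell\rfloor$ and $J=\lfloor\ell/2\rfloor+1$. For $\|\xi\|,|s|\le m$, expand the exponential below to order $J-1$. This produces only moments of degree at most $\ell$, so
\[
\Big|\int e^{\ii(\langle\xi,x\rangle+s\|x\|^2)}d(\mu-\nu)\Big|\le e^{2m-\ell}+\frac{2(2m)^J}{J!}\le3e^{-\ell/2}\le e^{-2C_0m},
\]
provided that $c_4$ is a small enough universal constant.

Choose coordinates as in \eqref{eq:split} and let $k=d\wedge m$. Apply Lemma~\ref{lem:smoothing} with $R=2$ to the vectors $(X_1,\dots,X_k,\|X\|^2)$ and $(Y_1,\dots,Y_k,\|Y\|^2)$, and extend the coupling to $\pi\in\Pi(\mu,\nu)$. Then $\PP(E)\lesssim k/m^2$. Since $|D|\le1$, the last coordinate gives $\EE D^2\lesssim k/m^2$. As before, \eqref{eq:split} and Lemma~\ref{lem:cost} give $\dis(\pi)^2\lesssim k/m^2$. By \eqref{eq:expand}, $\GW(\mu,\nu)\lesssim\sqrt k/m\asymp\sqrt{d\wedge n}/n$.

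\textbf{Lower bound.} Take the pair $\mu,\nu$ in \eqref{eq:truncated} with $a\equiv1$, and let $\bar\mu,\bar\nu$ be their centered translates. Since $\mu_1$ and $\nu_1$ are centered, $\bar\mu$ and $\bar\nu$ are still within $e^{-L}$ of them in $\W_2$. The second bound in \eqref{eq:truncated} therefore holds for $\bar\mu,\bar\nu$. By translation invariance and \eqref{eq:centered},
\[
\GW(\mu,\nu)=\GW(\bar\mu,\bar\nu)\ge2\,\IGW(\bar\mu,\bar\nu)\gtrsim\sqrt{d\wedge n}/n.
\]

\textbf{Converse.} Let $\mu,\nu$ be centered, and let $\pi$ attain $\eta=\GW(\mu,\nu)$. Transform $X$ as in Lemma~\ref{lem:cost}. By \eqref{eq:centered}, we have $\EE D^2+\cost(\pi)\lesssim\eta^2$. Thus both expressions
\begin{align*}
\|X'-Y\|^2-\|X'-X\|^2&=2\langle X-Y,X'\rangle-D,\\
\|X-Y'\|^2-\|Y-Y'\|^2&=D-2\langle X-Y,Y'\rangle
\end{align*}
have $L^2$ norm $O(\eta)$. Since $|s-t|\le|s^2-t^2|^{1/2}$ for $s,t\ge0$, we get $\cE(\mu,\nu)\lesssim\eta^{1/2}$. Lemma~\ref{lem:energy} completes the proof.\qed

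\subsection{Proof of Proposition \ref{prop:optimal}}\label{sec:optimal}
Expanding the definition of $\cE$ gives $\EE[\cE(\hat\mu_N,\mu)]=\EE\|X-X'\|/N\le2/N$. Lemma~\ref{lem:energy} and Jensen's inequality then yield (1), with $\gamma=1/7$.

For (2), choose $d\lesssim_{K,\gamma}n$ so that $N=2^{d-1}$ satisfies $KN^{-\gamma}\le e^{-n}$. Let $\mu$ be uniform on $\BB_d$. Some realization $\nu$ of $\hat\mu_N$ has $\mathsf D(\nu,\mu)\le e^{-n}$. Any $N$ balls of radius $1/2$ cover at most half the mass of $\mu$. Hence $\W_2(\bD_\sharp\nu,\mu)^2\ge1/8$ for every $\bD\in\mathrm O(d)$. Since $\bR_\mu=\bI_d/(d+2)$, Lemma~\ref{lem:cost}(2) gives $\IGW(\nu,\mu)^2\ge1/(16(d+2))$.\qed

\section{Conclusion and Future Directions}
The worst-case loss from slicing IGW is determined by the dimension and a truncated Carleman sum. In low dimension, the freedom to reflect each slice makes sliced IGW exponentially less sensitive than a sliced Wasserstein distance minimized over rotations. In high dimension, sliced IGW on the unit ball attains the best modulus available to any scalable surrogate, and it also controls the quadratic GW distance.

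Our results concern the global minimum in \eqref{eq:S} and do not provide an efficient way to find it. It would be useful to know whether a surrogate computable in polynomial time can attain the uniform modulus $1/\sqrt{\log(1/\varepsilon)}$. We have also not optimized the exponent $1/14$ in the converse part of Theorem~\ref{thm:GW}.

\appendix
\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma \ref{lem:cost}}\label{app:cost}
The identity $\langle X,X'\rangle-\langle Y,Y'\rangle=\langle X-Y,X'\rangle+\langle Y,X'-Y'\rangle$ gives $\dis(\pi)^2\le2\cost(\pi)$. Put
\[
\mathbf T=\bR_\mu+\bR_\nu,\qquad\mathbf E=\EE[(X-Y)(X-Y)\tp],\qquad\mathbf C=\EE[XY\tp],
\]
so that $\cost(\pi)=\Tr(\mathbf{TE})\le\Tr\mathbf T\,\Tr\mathbf E$. Applying the same bound in each slice gives
\[
\sS(\mu,\nu)^2\le2\,\EE[(G\tp\mathbf TG)(G\tp\mathbf EG)]\le6\Tr\mathbf T\,\Tr\mathbf E.
\]
Taking $\pi$ optimal for $\W_2$ proves (1).

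By polar decomposition, an orthogonal map applied to $X$ makes $\mathbf C$ symmetric and positive semidefinite. It does not change $\dis(\pi)$. We then have $\mathbf E=\mathbf T-2\mathbf C\succeq0$, and
\[
2\dis(\pi)^2=2\|\bR_\mu\|_\F^2+2\|\bR_\nu\|_\F^2-4\|\mathbf C\|_\F^2\ge\|\mathbf T\|_\F^2-4\|\mathbf C\|_\F^2=\Tr\big((\mathbf T+2\mathbf C)\mathbf E\big)\ge\Tr(\mathbf{TE}).
\]
Now take $\pi$ optimal for $\IGW$. Item (2) follows from $\mathbf T\succeq\lambda\bI_d$. Item (3) follows because, for $d=1$, the scalars satisfy $\mathbf T\ge\mathbf E\ge\min_\pm\W_2((\pm\id)_\sharp\mu,\nu)^2$.\qed

\subsection{Proof of Lemma \ref{lem:product}}\label{app:product}
For a trigonometric polynomial $u$, let $\mathcal M(u)=\exp\big(\frac1{2\pi}\int_0^{2\pi}\log|u|\big)$ be its Mahler measure. It is multiplicative, and it is at most the mean of $|u|$. If $u$ has degree at most $i$, then $|u(t)|=|b|\prod_l|e^{\ii t}-z_l|$ with at most $2i$ factors. Jensen's formula gives $\mathcal M(u)=|b|\prod_l\max\{1,|z_l|\}$, so $\sup|u|\le4^i\mathcal M(u)$.

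Let $G'$ be an independent copy of $G$, and put $G_t=G\cos t+G'\sin t$. The functions $u(t)=P(G_t)$ and $v(t)=Q(G_t)$ are trigonometric polynomials of degrees at most $i$ and $j$. Hence
\[
|P(G)|\,|Q(G')|=|u(0)|\,|v(\pi/2)|\le4^{i+j}\mathcal M(uv)\le\frac{4^{i+j}}{2\pi}\int_0^{2\pi}|(PQ)(G_t)|\,dt.
\]
Each $G_t$ is standard Gaussian, so taking expectations proves the claim.\qed

\subsection{Proof of Lemma \ref{lem:bang}}
We follow Bang's method \cite{bang}. Let $t_r=(\Lambda_\ell-\Lambda_r)/e$. We show by downward induction on $r$ that
\[
|f^{(j)}(t)|\le2e^{j-r}A_j\qquad\text{for }0\le j\le r\text{ and }|t|\le t_r.
\]
For $r=\ell$, this follows from the hypothesis at $t=0$. Assume it holds for some $r\ge1$. Let $|t|\le t_r$, $|h|\le t_{r-1}-t_r=1/(ea_r)$, and $j<r$. Apply Taylor's formula, bounding the remainder by means of $\sup|f^{(r)}|\le2A_r$. Since $A_{j+i}\le A_ja_r^i$ for $j+i\le r$,
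\[
|f^{(j)}(t+h)|\le\sum_{i=0}^{r-j}\frac{|h|^i}{i!}\,2e^{j+i-r}A_{j+i}\le2e^{j-r}A_j\exp(e|h|a_r)\le2e^{j-(r-1)}A_j.
\]
This completes the induction. The lemma is the case $j=0$.\qed

\subsection{Proof of Lemma \ref{lem:smoothing}}\label{app:smoothing}
Let $\zeta_1,\dots,\zeta_k$ be independent, with density proportional to $\sinc^6(t/6)$. They have finite fourth moments, and their characteristic function vanishes outside $[-1,1]$. Put $Z=(\sqrt k/m)(\zeta_1,\dots,\zeta_k)$, taken independent of $U$ and $V$. The characteristic function of $Z$ is supported in the cube $[-m/\sqrt k,m/\sqrt k]^k\subset m\BB_k$. By Fourier inversion, the densities $f$ and $g$ of $U+Z$ and $V+Z$ satisfy
\[
\sup|f-g|\le(m/\sqrt k)^ke^{-C_0mR}.
\]
By Chebyshev's inequality, $\sum_i\zeta_i^2\le k\,\EE\zeta_1^2+mR$ outside an event of probability at most $Ck/(mR)^2$. When this bound holds, $\|Z\|^2\le4\,\EE\zeta_1^2+2R$, because $k\le2m$. Hence there is a universal $C_1$ such that the ball $B=C_1R\,\BB_k$ satisfies
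\[
\PP(U+Z\notin B)\le\PP(\|U\|>R)+\frac{Ck}{m^2R^2}.
\]
The volume of $B$ is at most $(C_2R/\sqrt k)^k$, where $C_2=\sqrt{2\pi e}\,C_1$. Taking $C_0=C_2+2$, we obtain
\[
\int_B|f-g|\le(C_2mR/k)^ke^{-C_0mR}\le e^{-2mR}\le(mR)^{-2}.
\]
The total variation distance $\int(f-g)_+$ is at most the sum of the last two displays.

Take a maximal coupling of the two densities, and extend it using the conditional laws of the summands given their sum. This produces pairs $(U,Z)$ and $(V,Z')$ with the prescribed laws such that $E=\{U+Z\ne V+Z'\}$ has probability $\int(f-g)_+$. On $E^c$ we have $U_i-V_i=Z_i'-Z_i$. Therefore $\EE[(U_i-V_i)^2\mathbf 1_{E^c}]\le4\,\EE Z_i^2\lesssim k/m^2$.\qed

\subsection{Proof of Lemma \ref{lem:energy}}\label{app:energy}
Let $F_g$ and $H_g$ be the distribution functions of $(g\tp)_\sharp\mu$ and $(g\tp)_\sharp\nu$. Put $u(g)^2=\int(F_g-H_g)^2dt$, and let $p_j,q_j$ be as in the proof of Proposition~\ref{prop:moments}. On the line, the energy distance between these two projections equals $2u(g)^2$ \cite{szekely}. Since $\EE|\langle G,z\rangle|=\sqrt{2/\pi}\,\|z\|$, it follows that $\|u\|_2^2=\cE(\mu,\nu)/\sqrt{2\pi}$.

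Integrate the elementary inequality $(x-y)^2\le4\big|\int_y^x|t|\,dt\big|$ against the quantile coupling. For every $T>0$, this gives
\[
\W_2\big((g\tp)_\sharp\mu,(g\tp)_\sharp\nu\big)^2\le4\int|t|\,|F_g(t)-H_g(t)|\,dt\le4T^{3/2}u(g)+4T^{-2}(p_4+q_4)(g),
\]
where we used Cauchy--Schwarz on $[-T,T]$ and Markov's inequality outside it. By Minkowski's inequality, $\|p_j\|_2+\|q_j\|_2\lesssim1$ for $j=2,4$. We apply Lemma~\ref{lem:cost}(1) in each slice, average over $G$, and use Cauchy--Schwarz once more to obtain
\[
\sS(\mu,\nu)^2\lesssim T^{3/2}\cE(\mu,\nu)^{1/2}+T^{-2}.
\]
Choose $T=\cE(\mu,\nu)^{-1/7}$, or let $T\to\infty$ if $\cE(\mu,\nu)=0$.\qed

\end{document}
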